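# Message Transmission over Classical-Quantum Channels with an Informed Jammer: A Sharp Threshold for Balanced Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many signals of a correlated source are needed to protect a finite arbitrarily varying classical-quantum channel against a jammer who knows the codeword. The source may depend on the block length $n$, provided that it is balanced, i.e. the sender's letter probabilities stay bounded away from zero. Let $I$ be its mutual information. If $nI\to\infty$, the threshold lies at $\log(nI)/I$ signals, whatever the channel. Above it the randomness assisted capacity is achieved, and below it only the deterministic capacity. If $nI\not\to\infty$, no number of signals helps. When the variance of the information density is at least a constant multiple of $I$, we decide for every sequence of numbers of signals which of the two capacities is obtained.

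As an application, we find the optimal constant in the $O(\log n)$ bound of Boche, Cai and Cai. We also show that weak correlation achieves the randomness assisted capacity with a total mutual information that diverges arbitrarily slowly, whereas common randomness needs about $\log n$ bits to improve on deterministic codes.

## I. Introduction

The arbitrarily varying channel [3] models communication in the presence of a jammer who selects the channel state in each channel use. In this work we consider arbitrarily varying classical-quantum channels (AVCQCs) with an informed jammer, who sees the whole codeword before he acts.

The rates that can be achieved depend on what the sender and the receiver share. The role of common randomness was clarified by Ahlswede [4]. For a jammer without side information, it was shown in [5] and [6] that any correlated source $(V',V)$ with $I(V';V)>0$ can take its place. For a related multiple-access model, [7] showed that $O(\log n)$ signals of the source suffice at block length $n$.

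For an informed jammer, the randomness assisted capacity $C^*$ was found in [8] for classical channels. Boche, Cai and Cai [2] found it for AVCQCs, using keys with $O(n^2)$ values. In [1] the same authors proved that $C^*$ is achieved with every correlated source, however small its mutual information, and that a constant multiple of $\log n$ signals suffices. Their constant comes from an auxiliary binary channel and depends on both the AVCQC and the source. They give no lower bound.

The lower bounds known to us concern perfect keys and classical channels. Langberg [9] showed that $\Theta(\log n)$ secret bits are necessary and sufficient against adversarial bit flips. Bhattacharya, Budkuley and Jaggi [10] located the threshold at $\log n$ bits for state-deterministic channels whose jammer knows the message and the codeword.

We ask how far the results of [1] can be pushed: how few signals suffice, and how weak may they be? To treat both questions, we let the source depend on $n$. We assume that the sender's letter probabilities are bounded below, which holds for every fixed source. With $I=I(V';V)$ and $nI\to\infty$, the capacity passes from the deterministic capacity to $C^*$ at

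$$
l=\frac{\log(nI)}{I}
$$

signals. If $nI\not\to\infty$, the source is useless. Under a nondegeneracy condition on the source we obtain an exact criterion, which includes the second order (Theorem 1).

For a fixed source the threshold says that the $l$ signals must carry $\log n$ bits of mutual information, as one would guess from [9] and [10]. For weak sources this guess is wrong. If the information is spread over $n^\gamma$ balanced signals, $0<\gamma<1$, the threshold is $(1-\gamma)\log n$ bits. If it is spread over $n$ balanced signals, any diverging amount suffices. Thus, measured by mutual information, correlation can be far more effective than common randomness. These consequences are derived in Section IV.

## II. Definitions and Communication Models

### A. Basic Notations

All alphabets are finite, all Hilbert spaces are finite-dimensional, and $\log$ has base 2. We write $\chi(P;\rho)$ for the Holevo quantity of a classical-quantum channel $\rho$ with input distribution $P$. The information density of a pair $(A,B)$ is

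$$
\iota(a,b)=\log\frac{P_{AB}(a,b)}{P_A(a)P_B(b)} .
$$

Its mean is $I(A;B)$. Letters of probability zero are removed from the alphabets.

### B. Communication Scenario

**Definition 1.** An AVCQC $\mathcal W$ is a family of states $\rho(x,s)$, $x\in\mathcal X$, $s\in\mathcal S$, on a Hilbert space of dimension $d$. For $\mathbf x\in\mathcal X^n$ and $\mathbf s\in\mathcal S^n$ its output is $\rho(\mathbf x,\mathbf s)=\bigotimes_i\rho(x_i,s_i)$. For a conditional distribution $Q$ from $\mathcal X$ to $\mathcal S$ we put $\rho_Q(x)=\sum_sQ(s|x)\rho(x,s)$, and

$$
C^*(\mathcal W)=\max_P\min_Q\chi(P;\rho_Q).
$$

By [2], $C^*(\mathcal W)$ is the randomness assisted capacity with an informed jammer.

### C. Code Concepts and Resources

**Definition 2.** A *resource* is a pair $(A,B)$ of random variables, where the sender observes $A$ and the receiver observes $B$. The message $M$ is uniform on $\{1,\dots,J\}$ and independent of $(A,B)$. A *code* of length $n$ consists of an encoder, which produces $\mathbf X\in\mathcal X^n$ from $(M,A)$, and a measurement $\{D^b_j\}_j$ for each value $b$ of $B$. Its rate is $\frac1n\log J$ and its error is

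$$
P_e=\max_{\mathbf s(\cdot):\,\mathcal X^n\to\mathcal S^n}\mathbb E\Big[1-\operatorname{tr}\rho(\mathbf X,\mathbf s(\mathbf X))D^B_M\Big].
$$

The *capacity* for a sequence of resources $(A_n,B_n)$ is the supremum of all $R$ for which there are codes of rate at least $R$ for all large $n$, with $P_e\to0$. The *deterministic capacity* $C_{\det}(\mathcal W)$ is the capacity with no resource and deterministic encoders.

This is the error criterion of [1]. Our converses allow stochastic encoders. Our codes have deterministic encoders and small error for every message, even if the jammer is also told the message. The results therefore hold for all these variants.

Every such capacity lies between $C_{\det}(\mathcal W)$ and $C^*(\mathcal W)$. Indeed, by the minimax theorem some $Q$ satisfies $\max_P\chi(P;\rho_Q)=C^*(\mathcal W)$. Applying this $Q$ independently to each letter is a mixture of jamming strategies. The Holevo bound and Fano's inequality, used conditionally on $(A,B)$, then give the upper bound.

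The two capacities can differ. Following [2, Example 2], take $\mathcal X=\mathbb Z_3$, $\mathcal S=\{0,1\}$ and $\rho(x,s)=|x+s\rangle\langle x+s|$. Any two codewords can be turned into the same output, so $C_{\det}=0$, while $C^*=\log\frac32$.

**Definition 3.** Let $p>0$. A source $(V',V)$ is *$p$-balanced* if $P_{V'}(v')\ge p$ for every letter $v'$. No condition is imposed on $V$. We write

$$
I=I(V';V),\qquad \sigma^2=\operatorname{Var}\,\iota(V',V).
$$

By *$l$ signals* of the source we mean the resource $(A,B)=(V'^l,V^l)$ formed by $l$ independent copies.

For a $p$-balanced source, $V'$ takes at most $1/p$ values and $I\le\log(1/p)$.

## III. Main Results and Proofs

### A. Auxiliary Results

#### 1. Proof Concepts

Two established approaches do not reach the threshold.

The code in [1] first generates a secret key and then runs a randomness assisted code. A key hidden from an observer of the codeword has at most about $I(A;B)$ bits [13]. For weak sources at our threshold, this is too short to be useful.

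We keep the principle of [9] that the resource is used to reject false candidates, but we generate no key. Each message has its own random partition of the sender's observations into cells of size roughly $nI$, and the sender transmits the message together with the cell. As in identification [14], the failure probability of the random choice must be small enough for a union bound over all pairs of codewords. Hypercontractivity [15] shows that each element of a cell contributes order $1/I$ to the exponent of this probability, so cells of size $nI$ suffice. The scale $1/I$ is familiar from communication with imperfectly shared randomness [11] and from correlation estimation [12].

The converses in [9] and [10] look for confusable codewords. For noisy or quantum outputs, pairwise distinguishability does not give a good deterministic code. We instead freeze $o(n)$ possible observations of the receiver, in the manner of Ahlswede's elimination technique [4], and collect codewords that work with these observations. The loss in rate is a mutual information. We bound it by a sampling argument, with ideas from channel resolvability [16] and from [17].

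#### 2. Estimates for Balanced Sources

**Lemma 1.** *For each $p>0$ there is $K\ge1$ such that the following holds for every $p$-balanced source with $I>0$, every $l$, and $(A,B)=(V'^l,V^l)$.*

1. *$\mathbb E|\iota(V',V)-I|^k\le KI$ for $k=2,3$.*
2. *$I(U;B)\le KI\cdot I(U;A)$ for every Markov chain $U\to A\to B$.*
3. *With $q=\max\{2,1/(3KI)\}$, every set $G$ satisfies $\mathbb E\big[P_{B|A}(G|A)^q\big]\le P_B(G)^{q/2}$.*

*Proof:* Put $r=2^{\iota(v',v)}\in[0,1/p]$ and $\varphi(r)=r\ln r-r+1$. The mean of $\varphi(r)$ under $P_{V'}\times P_V$ is $I\ln2$. The function $\varphi$ is continuous, is positive except at $1$, and has $\varphi''(1)=1$. Hence on $[0,1/p]$ each of $(r-1)^2$, $r|\log r|^2$ and $r|\log r|^3$ is at most a constant times $\varphi(r)$. Since $I\le\log(1/p)$, this gives part 1. Since $P_{V'}\ge p$, it also gives, for $K$ large enough,

$$
\xi^2:=\max_{v'}\sum_vP_V(v)\big(r(v',v)-1\big)^2\le KI/2 .
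$$

For part 2, let $P'$ be any distribution of the sender's letter, and let $P''$ be its image under $P_{V|V'}$. Then

$$
\frac{P''(v)}{P_V(v)}-1=\sum_{v'}\big(P'(v')-P_{V'}(v')\big)\big(r(v',v)-1\big).
$$

We bound the relative entropy by the chi-square divergence and use Pinsker's inequality:

$$
D(P''\|P_V)\le\xi^2\|P'-P_{V'}\|_1^2\log e\le KI\cdot D(P'\|P_{V'}).
$$

This is part 2 for $l=1$. The general case follows by the usual chain rule argument:

$$
I(U;B)=\sum_tI(UV^{t-1};V_t)\le\sum_tI(UV'^{\,t-1};V_t)\le KI\sum_tI(UV'^{\,t-1};V'_t)=KI\cdot I(U;A).
$$

Part 3 is immediate for $q=2$. If $q>2$, then $\xi^2<1/6$ and $q\xi^2\le1/3$. Let $g(V)\ge0$ have mean 1 and standard deviation $y$, and put $\psi=\mathbb E[g(V)|V']-1$. Then $\mathbb E\psi=0$, and $|\psi|\le\xi y$ by the Cauchy–Schwarz inequality.

If $y\le1$, Hoeffding's lemma gives

$$
\|1+\psi\|_q\le(\mathbb Ee^{q\psi})^{1/q}\le e^{q\xi^2y^2/2}\le e^{y^2/6}\le\sqrt{1+y^2}.
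$$

If $y>1$, then $0\le1+\psi\le1+(\sqrt2-1)y\le\sqrt{1+y^2}$.

Thus $\|\mathbb E[g(V)|V']\|_q\le\|g(V)\|_2$ for all $g\ge0$. Since $q\ge2$, this inequality extends to $l$ independent copies by Minkowski's integral inequality, one coordinate at a time (cf. [15]). We apply it to the indicator of $G$. $\square$

#### 3. Removing the Resource

**Lemma 2.** *Suppose that for infinitely many $n$ we are given a resource and a code of length $n$ and rate at least $R$, with $P_e\to0$. Suppose also that there are random variables $Z$, conditionally independent of $(M,B)$ given $\mathbf X$, with*

$$
H(Z)=o(n),\qquad I(\mathbf X;B|Z)=O(1).
$$

*Then $R\le C_{\det}(\mathcal W)$.*

*Proof:* We may assume $R>0$. Put

$$
\epsilon=\max\{P_e,1/n\},\qquad\theta=\ln(1/\epsilon),\qquad N=\lceil n/\sqrt\theta\,\rceil .
$$

Then $\theta\to\infty$ and $N=o(n)$. Given $\mathbf X$, draw $(M_1,B_1),\dots,(M_N,B_N)$ from $P_{MB|\mathbf X}$, independently of each other and of $Z$.

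**The copies withstand every state sequence.** Let

$$
f_{\mathbf s}(\mathbf x,m,b)=1-\operatorname{tr}\rho(\mathbf x,\mathbf s)D^b_m,\qquad \epsilon(\mathbf x)=\max_{\mathbf s}\mathbb E[f_{\mathbf s}(\mathbf x,M,B)\,|\,\mathbf X=\mathbf x].
$$

Then $\mathbb E\,\epsilon(\mathbf X)=P_e\le\epsilon$. Since $0\le f_{\mathbf s}\le1$,

$$
\mathbb E[e^{\theta f_{\mathbf s}}|\mathbf X=\mathbf x]\le1+(e^\theta-1)\epsilon(\mathbf x)\le e^{\epsilon(\mathbf x)/\epsilon}.
$$

By Jensen's inequality, the conditional mean of $\max_{\mathbf s}\sum_if_{\mathbf s}(\mathbf x,M_i,B_i)$ is therefore at most $\theta^{-1}\ln\big(|\mathcal S|^ne^{N\epsilon(\mathbf x)/\epsilon}\big)$. Averaging over $\mathbf x$ gives

$$
\mathbb E\max_{\mathbf s}\frac1N\sum_{i=1}^Nf_{\mathbf s}(\mathbf X,M_i,B_i)\le\frac{1+\sqrt\theta\,\ln|\mathcal S|}{\theta}\to0. \tag{1}
$$

**The copies reveal little about the messages.** By conditional independence,

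$$
\Delta:=I(\mathbf X;B^N)\le H(Z)+N\,I(\mathbf X;B|Z)=o(n).
$$

Each $M_i$ is uniform and independent of $B_i$. Hence

$$
I(M_i;B^N)=I(M_i;B^N|B_i)\le I(\mathbf X;B^N|B_i)\le\Delta .
$$

The negative part of an information density has mean at most 1. For fixed $0<\delta<R/2$, Markov's inequality thus gives

$$
\Pr\big\{P_{M_i|B^N}(M_i|B^N)>2^{\delta n}/J\big\}\le\frac{\Delta+1}{\delta n}. \tag{2}
$$

**Definition of a deterministic code.** Let $J'=\lceil2^{n(R-2\delta)}\rceil$. Draw $B^N$. Then draw $J'$ independent tuples $(\mathbf X(j),M_1(j),\dots,M_N(j))$ from the conditional distribution of $(\mathbf X,M_1,\dots,M_N)$ given $B^N$.

The codeword of message $j$ is $\mathbf X(j)$. The decoder picks $i$ uniformly, measures $\{D^{B_i}_m\}_m$, and outputs the least $j$ for which $M_i(j)$ is the outcome. If there is none, it outputs 1. Once the draws are fixed, this is a single measurement which uses no resource.

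For every state sequence, the error of message $j$ is at most

$$
\max_{\mathbf s}\frac1N\sum_if_{\mathbf s}(\mathbf X(j),M_i(j),B_i)+\frac1N\big|\{i:M_i(j)=M_i(j')\text{ for some }j'\ne j\}\big| .
$$

The mean of the first term is bounded in (1). By (2), the mean of the second is at most $(\Delta+1)/(\delta n)+J'2^{\delta n}/J$, which tends to zero. Fix $0<\eta<1/6$. For large $n$ among the given lengths, some realization therefore has $J_0\ge J'/2$ messages whose error is at most $2\eta$ for every state sequence.

**Passing to all block lengths.** Fix one such code. By the Gilbert bound there is an outer code of length $k$ over these $J_0$ messages, with distance greater than $6\eta k$ and at least $2^{-k}J_0^{(1-6\eta)k}$ words. For a fixed codeword and state sequence, the $k$ blocks are decoded independently. The probability of more than $3\eta k$ wrong blocks thus tends to zero as $k\to\infty$, uniformly in both. Padding covers the remaining lengths, so

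$$
C_{\det}(\mathcal W)\ge\frac{(1-6\eta)\log J_0-1}{n}.
$$

We let $n\to\infty$ and then $\eta,\delta\to0$. $\square$

The next lemma constructs $Z$ when the information density is small with probability bounded away from zero.

**Lemma 3.** *Let $(A_n,B_n)$ be resources and let $\tau_n\ge0$. Let $\mathcal A_n'$ be the set of values that $A_n$ can take on the event $\{\iota(A_n,B_n)\le\tau_n\}$. Suppose that along an infinite set of $n$, for a constant $\pi>0$,*

$$
\Pr\{\iota(A_n,B_n)\le\tau_n\}\ge\pi,\qquad2^{\tau_n}\log|\mathcal A'_n|=o(n).
$$

*Then the capacity is $C_{\det}(\mathcal W)$.*

*Proof:* We drop the index $n$ and consider codes with $P_e\to0$. Let $\mu=P_B$, and let $F$ be the set of pairs $(a,b)$ with

$$
\iota(a,b)\le\tau\quad\text{and}\quad\Pr\{\iota(A,B)\le\tau\,|\,A=a\}\ge\pi/2 .
$$

Then $P_{AB}(F)\ge\pi/2$. We replace the resource by its conditional version given $F$ and keep the code. The error grows by a factor of at most $2/\pi$, so it still tends to zero.

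From now on $P$ refers to the new resource, while $\mu$ is unchanged. With $T=\lceil2^{\tau+1}/\pi\rceil$ we have $P(b|a)\le T\mu(b)$.

Given $\mathbf X$, let $Z=(A^{(1)},\dots,A^{(T)})$ consist of fresh independent draws from $P_{A|\mathbf X}$. Then $H(Z)\le T\log|\mathcal A'|=o(n)$. Define the distribution

$$
\nu_Z(b)=\frac12\Big(\mu(b)+\frac1T\sum_{k=1}^TP(b|A^{(k)})\Big).
$$

Fix $\mathbf x$ and $b$ with $P(b|\mathbf x)>0$. Given $\mathbf X=\mathbf x$, the variables $Y_k=P(b|A^{(k)})/(T\mu(b))$ are independent and lie in $[0,1]$. Their mean is $y=P(b|\mathbf x)/(T\mu(b))$, because $\mathbf X\to A\to B$ is a Markov chain. By convexity,

$$
\mathbb E\frac1{1+\sum_kY_k}=\int_0^1\big(\mathbb Eu^{Y_1}\big)^Tdu\le\int_0^1(1-y+yu)^Tdu\le\frac1{Ty}.
$$

Since $\nu_Z(b)=\frac12\mu(b)(1+\sum_kY_k)$, the conditional mean of $P(b|\mathbf x)/\nu_Z(b)$ is at most 2. By Jensen's inequality,

$$
I(\mathbf X;B|Z)\le\mathbb E\log\frac{P(B|\mathbf X)}{\nu_Z(B)}\le1 .
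$$

Lemma 2 now applies. $\square$

#### 4. Tests for the Channel Output

For the direct part we need a substitute for a classical list code. We obtain it from Hayashi's universal decoding projectors [18].

**Lemma 4.** *For $0<R<C^*(\mathcal W)$ there is a constant $L$ with the following property. For all large $n$ there are words $\mathbf x_w\in\mathcal X^n$ and projectors $\Pi_w$, $1\le w\le2^{nR}$, such that for all $w$ and $\mathbf s$,*

$$
\operatorname{tr}\rho(\mathbf x_w,\mathbf s)(\mathrm{id}-\Pi_w)\le\frac1n,\qquad\sum_{w'}\operatorname{tr}\rho(\mathbf x_w,\mathbf s)\Pi_{w'}\le L .
$$

*Proof:* We use two known facts.

First, by [19, Lemma 1], for each $k$ there is a state $\omega_k$ on $k$ output systems which commutes with all permutations, all unitaries $U^{\otimes k}$, and all permutation invariant states. Every permutation invariant state is at most $(k+1)^{d^2}\omega_k$. In particular, $\omega_k$ is invertible.

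Second, for $0<\alpha<1$ the Petz–Rényi information of order $1-\alpha$,

$$
\chi_\alpha(P,Q)=-\frac1\alpha\log\Big\|\sum_xP(x)\rho_Q(x)^{1-\alpha}\Big\|_{1/(1-\alpha)},
$$

increases to $\chi(P;\rho_Q)$ as $\alpha\downarrow0$ (cf. [18], [19]). All these functions are continuous in $(P,Q)$, so the convergence is uniform by Dini's theorem.

Choose $R<R'<R''<C^*(\mathcal W)$. There is then an $\alpha$ and, for each large $n$, a type $P$ with $\chi_\alpha(P,Q)\ge R''$ for all $Q$.

For $\mathbf x$ of type $P$, let $\omega_{\mathbf x}$ be the tensor product of the states $\omega_{nP(x)}$, each placed on the positions where $\mathbf x$ has the letter $x$. It commutes with all $U^{\otimes n}$. By Schur–Weyl duality it is a linear combination of permutations, so it commutes with $\omega_n$. Let $\Pi_{\mathbf x}$ be the spectral projector $\{\omega_{\mathbf x}\ge2^{nR'}\omega_n\}$. Then

$$
\operatorname{tr}\omega_n\Pi_{\mathbf x}\le2^{-nR'},\qquad\mathrm{id}-\Pi_{\mathbf x}\le2^{n\alpha R'}\omega_{\mathbf x}^{-\alpha}\omega_n^\alpha. \tag{3}
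$$

We write $\operatorname{poly}(n)$ for polynomial factors that depend only on $d$, $|\mathcal X|$ and $|\mathcal S|$. The state $\rho_Q(\mathbf x)=\bigotimes_i\rho_Q(x_i)$ commutes with $\omega_{\mathbf x}$ and is at most $\operatorname{poly}(n)\,\omega_{\mathbf x}$. Hence

$$
\begin{aligned}
\operatorname{tr}\rho_Q(\mathbf x)(\mathrm{id}-\Pi_{\mathbf x})
&\le\operatorname{poly}(n)\,2^{n\alpha R'}\operatorname{tr}\rho_Q(\mathbf x)^{1-\alpha}\omega_n^\alpha\\
&\le\operatorname{poly}(n)\,2^{n\alpha R'}\operatorname{tr}\Big(\sum_xP(x)\rho_Q(x)^{1-\alpha}\Big)^{\otimes n}\omega_n^\alpha\\
&\le\operatorname{poly}(n)\,2^{-n\alpha(R''-R')}.
\end{aligned}
$$

The second step holds because the trace is constant on the type class, whose $P^n$-probability is at least $1/\operatorname{poly}(n)$. The third step is Hölder's inequality.

Given $\mathbf s$, take for $Q$ its conditional type given $\mathbf x$. The sequences of this conditional type have $Q^n(\cdot|\mathbf x)$-probability at least $1/\operatorname{poly}(n)$. They arise from $\mathbf s$ by permutations that fix $\mathbf x$ and $\Pi_{\mathbf x}$. Thus $\operatorname{tr}\rho(\mathbf x,\mathbf s)(\mathrm{id}-\Pi_{\mathbf x})$ is exponentially small, uniformly in $\mathbf s$. This gives the first inequality of the lemma for every word of type $P$.

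Now draw the $\mathbf x_w$ independently and uniformly from the type class, and put $\Pi_w=\Pi_{\mathbf x_w}$. Fix any $(\mathbf x,\mathbf s)$ and let $Y_w=\operatorname{tr}\rho(\mathbf x,\mathbf s)\Pi_w\in[0,1]$. Averaging over permutations and using (3) gives $\mathbb EY_w\le(n+1)^{d^2}2^{-nR'}$.

With $c=(R'-R)/2$ and $u=2^{cn}$, we have $\sum_w\mathbb EY_w\le1/u$ for large $n$. Therefore

$$
\Pr\Big\{\sum_wY_w>L\Big\}\le u^{-L}\exp\Big((u-1)\sum_w\mathbb EY_w\Big)\le e\,2^{-cnL}.
$$

For $L>c^{-1}\log(|\mathcal X||\mathcal S|)$, a union bound over all $(\mathbf x,\mathbf s)$ completes the proof. $\square$

#### 5. Partitions of the Sender's Observations

**Lemma 5.** *Let $(A,B)$ be $l$ signals of a $p$-balanced source with $I>0$, and let $\mathcal A$ be the alphabet of $A$. Put $\lambda=\log(nI)$ and $\kappa=12+2/p$. Suppose that $l\le3\lambda/I$, that $J\le2^{nR}$, and that $\lambda$ exceeds a bound depending only on $p$ and $R$. For $\Gamma\subset\mathcal A$ let*

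$$
G(\Gamma)=\{b:\iota(a,b)>\lambda+\kappa\log\lambda\text{ for some }a\in\Gamma\}.
$$

*Then there are partitions $\mathcal P_1,\dots,\mathcal P_J$ of $\mathcal A$, and a set $\mathcal A_0$ which is a union of cells in each of them, such that $P_A(\mathcal A_0)\ge1-1/\lambda$ and*

$$
\Pr\{B\in G(\Gamma')\,|\,A\in\Gamma\}\le2/\lambda \tag{4}
$$

*whenever $\Gamma\in\mathcal P_j$, $\Gamma\subset\mathcal A_0$, $\Gamma'\in\mathcal P_{j'}$ and $(j,\Gamma)\ne(j',\Gamma')$.*

*Proof:* Let $T=\lceil\lambda^2nI\rceil$. A type class in $\mathcal A$ with fewer than $2T$ elements forms a single cell. Every other type class is split uniformly at random into labelled cells of prescribed sizes in $[T,2T)$. We do this independently for each class and each $j$. Given that $A$ lies in a cell, it is uniform on that cell.

Let $\mathcal A_0$ be the union of the type classes of probability at least $\lambda^{-1}(l+1)^{-1/p}$. There are at most $(l+1)^{1/p}$ types, so $P_A(\mathcal A_0)\ge1-1/\lambda$.

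For all $a$ and $\tau$ we have $P_B\{b:\iota(a,b)>\tau\}\le2^{-\tau}$. Every cell $\Gamma'$ therefore satisfies

$$
P_B(G(\Gamma'))\le2T\,2^{-\lambda}\lambda^{-\kappa}\le4\lambda^{2-\kappa}.
$$

Call $a$ *bad for* $\Gamma'$ if $P_{B|A}(G(\Gamma')|a)>1/\lambda$. By part 3 of Lemma 1 and Markov's inequality,

$$
\Pr\{A\text{ is bad for }\Gamma'\}\le\big(2\lambda^{2-\kappa/2}\big)^q=\big(2\lambda^{-4-1/p}\big)^q .
$$

Since $1/I\le3Kq$ and $q\ge2$, we have $l+1\le10K\lambda q\le\lambda^q$ for $\lambda\ge20K$. So in every type class contained in $\mathcal A_0$, the fraction of elements that are bad for $\Gamma'$ is at most

$$
\lambda^{1+q/p}\big(2\lambda^{-4-1/p}\big)^q\le\lambda^{-3q}=:\beta .
$$

For (4) it suffices that at most a fraction $1/\lambda$ of $\Gamma$ is bad for $\Gamma'$. If $\Gamma$ is a whole type class, we have just shown this.

Otherwise $k=|\Gamma|\ge T$. Given $\Gamma'$, the cell $\Gamma$ is a uniform $k$-subset either of its class or of its class with $\Gamma'$ removed. The second case occurs when $j=j'$ and both cells lie in the same class. At least a third of the class then remains, since $|\Gamma'|<2T\le2|\Gamma|$. In both cases, the probability that $\Gamma$ contains at least $h=\lceil k/\lambda\rceil$ bad elements is at most

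$$
\binom kh(3\beta)^h\le(3e\lambda\beta)^h\le2^{-qT/\lambda}\le2^{-\lambda n/(3K)} .
$$

Finally, $l\le3\lambda2^{-\lambda}n$. For large $\lambda$ the number of labelled cells is thus at most $J|\mathcal A|\le2^{n(R+1)}$. The union bound over all pairs of cells succeeds once $\lambda>6K(R+1)$. $\square$

### B. The Threshold

**Theorem 1.** *Let $\mathcal W$ be an AVCQC and let $p>0$. At block length $n$, let the resource consist of $l_n$ signals of a $p$-balanced source with mutual information $I_n>0$ and variance $\sigma_n^2$. Put*

$$
\lambda_n=\log(nI_n),\qquad z_n=\frac{l_nI_n-\lambda_n}{\sqrt{\lambda_n}}\quad(\text{when }\lambda_n>0).
$$

1. *If $\lambda_n\to\infty$ and $z_n\to\infty$, the capacity is $C^*(\mathcal W)$.*
2. *If $\lambda_n\not\to\infty$, or if $\lambda_n\to\infty$ and $\liminf z_n<0$, the capacity is $C_{\det}(\mathcal W)$.*
3. *If $\liminf\sigma_n^2/I_n>0$, the capacity is $C_{\det}(\mathcal W)$ whenever the hypothesis of part 1 fails.*

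None of the conditions involves the channel, and the converse needs no formula for $C_{\det}(\mathcal W)$. The numbers $l_n$ are unrestricted and may be much larger than $n$.

The hypothesis of part 3 holds for every fixed source whose information density is not almost surely constant. It also holds for pairs of uniform bits whose correlation tends to zero, since then $\sigma_n^2/I_n\to2\log e$.

*Proof:* We write $\lambda$, $I$ and $\sigma^2$ for $\lambda_n$, $I_n$ and $\sigma_n^2$.

**Definition of the code for part 1.** We may assume $C^*(\mathcal W)>0$. Fix $0<R<R_1<C^*(\mathcal W)$ and let $J=\lfloor2^{nR}\rfloor$. We use only $l=\min\{l_n,\lceil2\lambda/I\rceil\}$ of the signals. Then $lI\le3\lambda$ for large $n$, and

$$
l\le3\lambda2^{-\lambda}n=o(n),\qquad\frac{lI-\lambda}{\sqrt\lambda}\ge\min\{z_n,\sqrt\lambda\}\to\infty. \tag{5}
$$

Take the partitions of Lemma 5. There are at most $2^{nR+o(n)}$ pairs $w=(j,\Gamma)$ with $\Gamma\in\mathcal P_j$. We assign to them words $\mathbf x_w$ and projectors $\Pi_w$ from Lemma 4 at rate $R_1$.

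To send $j$, the sender finds the cell $\Gamma\in\mathcal P_j$ containing $A$ and transmits $\mathbf x_{(j,\Gamma)}$.

A receiver who observes $b$ *accepts* the pairs $(j,\Gamma)$ with $b\in G(\Gamma)$. Let $\Sigma_b$ be the sum of $\Pi_w$ over the accepted pairs. He measures the operators $\Sigma_b^{-1/2}\Pi_w\Sigma_b^{-1/2}$ for accepted $w$, completed arbitrarily to a measurement, and outputs the first component of $w$.

**Error estimate.** We use the Hayashi–Nagaoka inequality [20]: for $0\le E\le\mathrm{id}$ and $F\ge0$,

$$
\mathrm{id}-(E+F)^{-1/2}E(E+F)^{-1/2}\le2(\mathrm{id}-E)+4F .
$$

We even let the jammer know $w=(j,\Gamma)$. If $\Gamma\subset\mathcal A_0$, then for every $\mathbf s$ the conditional error is at most

$$
\Pr\{B\notin G(\Gamma)\,|\,A\in\Gamma\}+\frac2n+4\sum_{w'=(j',\Gamma')\ne w}\Pr\{B\in G(\Gamma')\,|\,A\in\Gamma\}\,\operatorname{tr}\rho(\mathbf x_w,\mathbf s)\Pi_{w'} .
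$$

By (4) and Lemma 4, the last term is at most $8L/\lambda$. Averaging over $\Gamma$, we find that the error of every message is at most

$$
\Pr\{\iota(A,B)\le\lambda+\kappa\log\lambda\}+\frac2n+\frac{8L+1}{\lambda}. \tag{6}
$$

The variable $\iota(A,B)$ has mean $lI$, and by Lemma 1 its variance is at most $3K\lambda$. By (5) and Chebyshev's inequality, (6) tends to zero. This proves part 1.

**Converse when $\lambda_n\not\to\infty$.** Along a subsequence, $nI$ is bounded. For every code, part 2 of Lemma 1 gives

$$
I(\mathbf X;B)\le KI\cdot I(\mathbf X;A)\le KI\,n\log|\mathcal X|=O(1).
$$

Lemma 2 applies with a constant $Z$.

**Converse when $\lambda_n\to\infty$.** In the remaining cases of parts 2 and 3, $z_n$ is bounded above along a subsequence, to which we restrict ourselves. There $l_nI\le2\lambda$ for large $n$. With $\tau=\lambda-2\log\lambda$, the alphabet $\mathcal A$ of $A$ satisfies

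$$
2^\tau\log|\mathcal A|\le\frac{nI}{\lambda^2}\,l_n\log\frac1p\le\frac{2n}{\lambda}\log\frac1p=o(n).
$$

By Lemma 3, it suffices to bound $\Pr\{\iota(A,B)\le\tau\}$ away from zero.

In part 2 we can choose the subsequence so that $z_n\le-2\zeta$ for some $\zeta>0$. Then $\tau-l_nI\ge\zeta\sqrt\lambda$ for large $n$, while the variance of $\iota(A,B)$ is at most $2K\lambda$. Cantelli's inequality gives

$$
\Pr\{\iota(A,B)\le\tau\}\ge\frac{\zeta^2}{2K+\zeta^2}.
$$

In part 3 we may now assume that $|z_n|\le\zeta$ and $\sigma^2\ge cI$ along the subsequence, for constants $\zeta,c>0$. Then $l_nI\sim\lambda$. The variable $\iota(A,B)$ is a sum of independent terms with total variance at least $c\,l_nI$. By Lemma 1, their third absolute central moments add up to at most $Kl_nI$. The Berry–Esseen theorem gives

$$
\Pr\{\iota(A,B)\le\tau\}\ge\Phi\Big(-\frac{\zeta+1}{\sqrt c}\Big)-O(\lambda^{-1/2}),
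$$

where $\Phi$ is the standard normal distribution function. $\square$

**Remark 1.** For a fixed source with $\sigma^2=0$ we have $\iota(A,B)=l_nI$, and the proof gives a narrower window. By (6), the capacity is $C^*(\mathcal W)$ if $l_nI>\lambda_n+\kappa\log\lambda_n$ for all large $n$. By Lemma 3, it is $C_{\det}(\mathcal W)$ if $l_nI\le\lambda_n-2\log\lambda_n$ infinitely often. We make no claim inside this window.

**Remark 2.** Balance cannot be dropped from part 1. Let $V'=V$ be a bit that equals 1 with probability $n^{-1/2}$, and let $l_n=\lceil2\lambda_n/I_n\rceil\sim2\sqrt n$. Then $\lambda_n\to\infty$ and $z_n\to\infty$. However, all signals are zero with probability tending to $e^{-2}$, and on this event $\iota(A,B)\le3$ for large $n$. By Lemma 3 the capacity is $C_{\det}(\mathcal W)$.

## IV. Applications

### A. The Number and the Strength of the Signals

Corollary 1 of [1] provides a constant $r''$ such that logarithmically many signals with $\liminf l_n/\log n>r''$ achieve the randomness assisted capacity. We can now give its best value.

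**Corollary 1.** *Let $(V',V)$ be a fixed source with $I>0$, and let $C_{\det}(\mathcal W)<C^*(\mathcal W)$. The least admissible constant is $r''=1/I$. If also $\sigma^2>0$, the capacity is $C^*(\mathcal W)$ when*

$$
\frac{l_nI-\log n}{\sqrt{\log n}}\to\infty,
$$

*and it is $C_{\det}(\mathcal W)$ for every other sequence $(l_n)$.*

*Proof:* A fixed source is $p$-balanced for some $p>0$, and $\lambda_n=\log n+O(1)$. We apply Theorem 1. $\square$

Theorem 1 of [1] treats one signal per channel use. In this setting we can say exactly how weak a balanced source may be.

**Corollary 2.** *Let $l_n=n$, and let the sources be $p$-balanced for a fixed $p>0$, with $I_n>0$. The capacity is $C^*(\mathcal W)$ if $nI_n\to\infty$, and $C_{\det}(\mathcal W)$ otherwise.*

*Proof:* Here $z_n=(2^{\lambda_n}-\lambda_n)/\sqrt{\lambda_n}$, which tends to infinity whenever $\lambda_n$ does. We apply parts 1 and 2 of Theorem 1. $\square$

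### B. Correlation versus Common Randomness

Finally we compare resources by their total mutual information $\Lambda_n=I(A_n;B_n)$.

**Corollary 3.** *Let $\mathcal W$ be an AVCQC.*

1. *For arbitrary resources with $\Lambda_n\not\to\infty$, the capacity is $C_{\det}(\mathcal W)$.*
2. *For every positive sequence $g_n\to\infty$ there are resources with $\Lambda_n\le g_n$ and capacity $C^*(\mathcal W)$. They can be chosen as $n$ independent pairs of correlated uniform bits.*
3. *Let the resource be $\lceil n^\gamma\rceil$ signals of a $p$-balanced source, where $p>0$ and $0<\gamma<1$ are fixed, and suppose $\Lambda_n/\log n\to c>0$. The capacity is $C^*(\mathcal W)$ if $c>1-\gamma$, and $C_{\det}(\mathcal W)$ if $c<1-\gamma$.*
4. *Let the resource be common randomness $A_n=B_n$ with any distribution. If $\Lambda_n\le(1-\delta)\log n$ infinitely often for some $0<\delta<1$, the capacity is $C_{\det}(\mathcal W)$.*

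Part 4 is the counterpart, for AVCQCs and a jammer who sees only the codeword, of the classical bounds in [9] and [10]. Parts 2 and 3 show that such bounds do not extend to noisy resources. Part 1 shows that part 2 cannot be improved when $C_{\det}(\mathcal W)<C^*(\mathcal W)$.

*Proof:* Part 1 follows from Lemma 2 with a constant $Z$, because $I(\mathbf X;B_n)\le\Lambda_n$.

For part 2, choose the correlation of the bits so that $I_n=\min\{g_n/n,1\}$ and apply Corollary 2.

In part 3 we have $\lambda_n=(1-\gamma+o(1))\log n$. Thus $z_n\to\infty$ if $c>1-\gamma$ and $z_n\to-\infty$ if $c<1-\gamma$, and Theorem 1 applies.

In part 4 the information density is $-\log P_{A_n}(A_n)\ge0$. Put $\tau_n=(1-\delta/2)\log n$. For the given $n$, Markov's inequality shows that the information density is at most $\tau_n$ with probability at least $\delta/2$. On this event $A_n$ takes at most $2^{\tau_n}$ values. Since $2^{\tau_n}\tau_n=o(n)$, Lemma 3 applies. $\square$
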